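# A Separation Between Model-Based and Model-Free Universal AI

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Lee (2026) showed that a model-free agent, AIQI, is asymptotically $\varepsilon$-optimal in general reinforcement learning. We show that it also has a guarantee that AIXI lacks. Add to a deterministic task a *display*, a part of the observation that affects neither rewards nor dynamics. For every universal prior, whoever controls the display can make AIXI follow any policy whose rewards are positive, and exploration at rate $\tau$ frees it on only an $O(\tau)$ fraction of steps. One bit per step suffices when the task and the policy are computable. Normalizing the prior is no cure: in a stochastic two-armed bandit with a gap close to 1, a display holds the frequency of the better arm to $O(\tau)$ forever. AIQI errs only finitely often in these bandits, whatever the display. The separation persists among computable environments, where a display of complexity $K$ can cost AIXI $\tilde\Theta(K/\tau)$ errors and costs AIQI $O(1/\tau)$.

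## 1 Introduction

AIXI (Hutter, 2005) is the standard idealized agent of general reinforcement learning. It predicts its whole percept stream with a universal prior and plans against that prediction. It therefore models everything it sees, whether or not this bears on its rewards.

Kim and Lee (2026) introduced AIQI, which predicts only its own returns, and proved that it is asymptotically $\varepsilon$-optimal. They ask how else the two agents differ. The one difference they prove favors AIXI, since AIQI is not self-optimizing. This leaves a basic question: *does a universal agent gain anything by giving up its world model?* One might expect that it does not. A universal prior should find a simple law of rewards whatever else is happening, and the familiar failures of AIXI (Orseau, 2013; Leike and Hutter, 2015) come from too little exploration, which can be supplied by force.

We show that the world model is itself a weakness. Irrelevant observations can take control of AIXI, under every universal prior and although it tries every action infinitely often. The failure occurs on AIXI's own trajectory and covers almost all of its decisions. It survives normalization, and it appears in bandits where AIQI, reading the same observations through a universal prior of its own, is provably unaffected. When the observations are computable AIXI eventually recovers, but its number of errors can grow linearly with their Kolmogorov complexity.

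## 2 Background

### 2.1 General Reinforcement Learning

At step $t$ the agent takes an action $a_t$ from a finite set $\mathcal A$. It receives a percept $e_t$, which includes a reward $r_t$ from a finite subset of $[0,1]$. The history before step $t$ is $h_{<t}$, and $\epsilon$ is the empty history. We fix a discount $\gamma\in(0,1)$ and scale returns by $1-\gamma$, so that values lie in $[0,1]$.

A policy $\pi$ is *strong asymptotically $\varepsilon$-optimal* in an environment $\mu$ if, almost surely,

$$\limsup_{t\to\infty}\,\bigl(V^*_\mu(h_{<t})-V^\pi_\mu(h_{<t})\bigr)\le\varepsilon .$$

Every agent below has an estimate of action-values, and we call its maximizers *greedy*. An agent with *exploration rate* $\tau>0$ takes a uniformly random action with probability $\tau$ and a greedy action otherwise. Ties may be broken in any way.

### 2.2 AIXI

A *chronological semimeasure* is a nonnegative function $\nu$ on histories with $\nu(\epsilon)\le1$ and $\sum_e\nu(hae)\le\nu(h)$ for all $h,a$. It is *lower semicomputable* (l.s.c.) if it is the limit of a computable nondecreasing approximation.

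**Definition 2.1 (Universal prior).** An l.s.c. chronological semimeasure $\xi$ is a universal prior if for every other such $\nu$ there is $c>0$ with $\xi\ge c\nu$.

Every universal Turing machine gives such a prior. We use two consequences of the definition.

First, for a computable real $\beta$, a true inequality $\xi(h)>\beta$ is eventually *discovered* by running the approximation. The same holds for sums of values of $\xi$ over computable sets.

Second, if $\nu_1,\nu_2,\dots$ are chronological semimeasures that are l.s.c. uniformly in $k$, then there is $c_0\in(0,1]$ with

$$\xi\ge c_0k^{-2}\nu_k\quad\text{for all }k. \tag{1}$$

This is universality applied to $\sum_k\nu_k/(2k^2)$.

Write $\xi(e\mid ha)=\xi(hae)/\xi(h)$. We use the standard recursive value function (Leike, 2016),

$$Q^*_\xi(h,a)=\sum_e\xi(e\mid ha)\Bigl[(1-\gamma)r(e)+\gamma\max_{a'}Q^*_\xi(hae,a')\Bigr],$$

where $r(e)$ is the reward in $e$. *AIXI* is greedy for $Q^*_\xi$. Clearly,

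$$(1-\gamma)\sum_e r(e)\,\xi(hae)\;\le\;\xi(h)\,Q^*_\xi(h,a)\;\le\;\sum_e\xi(hae). \tag{2}$$

### 2.3 AIQI

AIQI has a horizon $H$, a discretization level $M$ and a period $N\ge H$. Its prediction target is

$$z_t=\frac1M\Bigl\lfloor M(1-\gamma)\sum_{j<H}\gamma^jr_{t+j}\Bigr\rfloor .$$

For each residue of $t$ modulo $N$, it keeps a Bayesian mixture $\psi$ of *return-predictors* $\phi(z_t\mid h_{<t}a_t)$. It is greedy for $\hat Q(h,a)=\sum_zz\,\psi(z\mid ha)$.

We need only that $\sum_z\psi(z\mid ha)\le1$ and that, along each residue class $t_1<t_2<\cdots$,

$$\prod_{j\le J}\psi(z_{t_j}\mid h_{<t_j}a_{t_j})\;\ge\; w(\phi)\prod_{j\le J}\phi(z_{t_j}\mid h_{<t_j}a_{t_j}) \tag{3}$$

for every $J$ and every computable $\phi$, with $w(\phi)>0$. This holds for any mixture of all computable predictors. It also holds for the l.s.c. universal mixture, normalized or not. So AIQI may use the same Turing machine as AIXI, and no reflective oracle is involved.

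## 3 Environments with a Display

From now on a percept is a pair $(x,y)$. The *task percept* $x$ lies in a finite set and contains the reward. The *message* $y$ lies in $\{0,1\}$ or in $\mathbb N$.

**Definition 3.1 (Display).** A *task* $\mu$ is an environment whose percepts are task percepts. A *display* $d$ chooses each message as a function of the history, the current action and the current task percept. In the environment $\mu^d$, task percepts are generated by $\mu$, which never sees the messages.

A display changes neither the optimal values nor the optimal actions. The agents are not told that it is irrelevant.

We compare the agents on the following task.

**Definition 3.2 (The bandit $\mathsf B_\theta$).** Fix a rational $\kappa\in(0,1/4]$ and an integer $L\ge 1$ with $\gamma^L\le(1-\gamma)\kappa/2$. Let $\theta\in\{1-\kappa,1\}$ and $\mathcal A=\{0,1\}$. The task percept is a reward in $\{0,\kappa,1\}$. Time is divided into episodes of $L$ steps, and the first step of each is a *pull*.

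- Pulling arm 0 pays $\kappa$.
- Pulling arm 1 pays 1 with probability $\theta$ and 0 otherwise, independently of the past.
- All other steps pay 1.

An agent *errs* at a pull if arm 0 is greedy.

For $\theta=1-\kappa$ we also allow a *warm-up*. This is a fixed finite number of initial episodes, in which the environment may force arm 1 to pay 0.

## 4 Results

We prove the following for every universal prior.

- A display can steer AIXI to any policy with positive rewards, in any deterministic task (Theorems 4.2 and 4.3).
- A display can hold normalized AIXI on the worse arm of a stochastic bandit (Theorem 4.7).
- No display causes AIQI more than finitely many errors in the bandits (Theorem 4.8).
- Among computable displays, AIXI's worst-case number of errors is linear in the complexity of the display (Theorem 4.9).

Omitted proofs are in Appendix A.

### 4.1 Steering AIXI

Let $\mu$ be a deterministic task. A *target* is a map $\sigma$ from action strings to actions. We assume that the action chosen by $\sigma$ always earns a reward of at least $r_{\min}>0$. This holds for every target if the task's rewards are positive.

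For now let $\mu$ and $\sigma$ be computable, and let messages be bits. Fix $k\ge1$ and put $\eta=2^{-k}$. We enumerate a tree of *tickets* $(h,b,b')$, each a history with two positive weights. Different tickets may share a history. The root is $(\epsilon,1,1)$.

For each ticket $(h,b,b')$ and action $a$, let $x$ be the task percept that follows.

1. If $a$ is the target action, create the child $(ha(x,0),\,b,\,b')$.
2. Otherwise, create the *small* child $(ha(x,1),\,\eta b,\,\eta b'/2)$, and wait to discover one of
$$\text{(i)}\ \ \xi(ha(x,1))>\eta b,\qquad\qquad\text{(ii)}\ \sum_{e\ne(x,1)}\xi(hae)>\eta b .$$
At the first discovery, create one *large* child with weights $(1-\eta)b$ and $(1-\eta/2)b'$. Its history is $ha(x,0)$ in case (i) and $ha(x,1)$ in case (ii).

A non-target action is *quiet* at a ticket if neither (i) nor (ii) holds.

Every action sequence selects a path in this tree. The path takes the only child after a target action, the small child after a quiet action, and the large child after any other action. The display shows the messages along the selected path.

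**Lemma 4.1 (Tickets track the prior).** There is $c_0>0$, independent of $k$, such that the following hold with $c=c_0k^{-2}$. Every ticket satisfies $\xi(h)\ge c\max(b,b')$. Every ticket on a selected path satisfies $\xi(h)\le b$.

The first weight will show that quiet actions are never greedy. The second will show that a fixed fraction of the non-target actions taken are quiet.

Among the first $T$ steps, let $D_T$ count the non-target actions and let $F_T$ count the non-greedy actions.

**Theorem 4.2 (One irrelevant bit steers AIXI).** For every universal prior, computable deterministic task and computable target, there are a one-bit display and a constant $C$ such that

$$D_T\le C\,(1+F_T)$$

for every action sequence and every $T$. The display is computable from the halting problem.

*Proof.* Since $\eta=2^{-k}$ and $c=c_0k^{-2}$, we can choose $k$ with $2\eta<(1-\gamma)r_{\min}c$.

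Consider a ticket $(h,b,b')$ on the selected path. By (2), a quiet action $a$ has $\xi(h)Q^*_\xi(h,a)\le2\eta b$. The target action $a^\circ$ has a child of weight $b$, so (2) and Lemma 4.1 give

$$\xi(h)Q^*_\xi(h,a^\circ)\ge(1-\gamma)r_{\min}\,cb>2\eta b .$$

Hence a quiet action is never greedy.

Suppose the first $T$ steps pass through $s$ small children and $l$ large children. Then $D_T=s+l$ and $s\le F_T$. The ticket reached has

$$b=\eta^s(1-\eta)^l,\qquad b'=(\eta/2)^s(1-\eta/2)^l .$$

Lemma 4.1 gives $cb'\le b$. Since $1-\eta\le(1-\eta/2)^2$,

$$c\le b/b'\le2^se^{-\eta l/2}. \tag{4}$$

Thus $l\le(2/\eta)\bigl(s\ln2+\ln(1/c)\bigr)$, which proves the bound. Finally, whether a wait in rule 2 ends is a halting question. ∎

By the law of large numbers, AIXI with exploration rate $\tau$ has $\limsup_T D_T/T\le C\tau$ almost surely. If the rate tends to zero, however slowly, then $D_T/T\to0$.

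For example, let one action always pay 1 and the other always pay 0.01. Under any vanishing exploration schedule, one irrelevant bit drives AIXI's average reward to 0.01.

With longer messages, the display can simply announce its instructions. Then neither the task nor the target needs to be computable, and one constant serves for all of them.

**Theorem 4.3 (AIXI obeys arbitrary instructions).** Let messages range over $\mathbb N$. For every universal prior and $r_{\min}>0$ there is $C$ with the following property. For every deterministic task and every target earning at least $r_{\min}$, some display gives

$$D_T\le C\,(1+F_T)+\sqrt T$$

for every action sequence and every $T$.

### 4.2 Normalized AIXI

The argument above makes the conditional probabilities after a quiet action sum to almost zero. It is natural to try to repair this with Solomonoff normalization, which rescales the prediction of each symbol as it arrives. For predicting deterministic patterns, that repair works (Lattimore et al., 2011). We now show that it fails for control with random rewards.

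Let a percept arrive as two symbols, first the reward $r$ and then a message $y\in\mathbb N$. Semimeasures are now also defined between the two symbols, with

$$\sum_r\nu(har)\le\nu(h),\qquad\sum_y\nu(hary)\le\nu(har).$$

Let $\xi$ be universal among the l.s.c. ones. Its normalization is the proper environment

$$\bar\xi(r,y\mid ha)=\frac{\xi(har)}{\sum_{r'}\xi(har')}\cdot\frac{\xi(hary)}{\sum_{y'}\xi(hary')}.$$

*Normalized AIXI* is greedy for $Q^*_{\bar\xi}$.

We work in $\mathsf B_{1-\kappa}$. The aim is to make $\xi$ withhold its mass from the success of arm 1 while keeping mass on its failure. The difficulty is that the display does not control the outcome. It must be ready for both outcomes, without knowing how $\xi$ will eventually divide its mass between them.

Fix $k\ge1$, and put

$$\eta=2^{-k},\qquad p_0=\kappa,\qquad p_1=1-\kappa,\qquad g=p_1(1-e^{-\eta})/2 .$$

We enumerate *nodes*, which are histories consisting of whole episodes. A node has two weights $A,A'$ and a *ceiling* $B$. The root has $A=A'=B=1$.

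An *exit* of a node is a first step $(a,r,y)$ of the next episode. Its *completions* are the $2^{L-1}$ ways to finish the episode with arbitrary actions, rewards 1 and messages 0. *Opening* an exit with factors $(\alpha,\alpha',\beta)$ makes each completion a node, with weights $\alpha A$ and $\alpha'A'$ and ceiling $\beta B$.

Weights never change. A factor $\beta$ may later be lowered, and the ceilings of all descendants then fall in proportion.

At a node $h$ that starts episode $n$, put $\lambda=\lambda_n=\eta/n^2$ and run three rules in parallel. Each rule uses the current value of $B$.

1. **Arm 0.** Open $(0,\kappa,0)$ with factors $(1,1,1)$. Let $h^\circ$ be the completion whose actions are all 0. Let $W$ be the total $\xi$-mass of the one-symbol departures from the path from $h$ to $h^\circ$, through a different reward or message. On discovering $W>\eta B$, *flag* $h^\circ$ and lower its factor $\beta$ to $1-\eta$.

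2. **Arm 1.** Keep counters $i_0,i_1$, initially 0, and write $u=e^{-\lambda(p_0i_0+p_1i_1)}$. For $r\in\{0,1\}$, the *current slot* is the exit $(1,r,i_r+1)$. Open it with
$$\alpha=p_re^{-\lambda i_r}(1-e^{-\lambda}),\qquad\beta=u\,(1-e^{-\lambda p_r}).$$
The slot is *early* if $r=1$ and $i_1<n^2$. Set $\alpha'=\alpha/2$ for an early slot and $\alpha'=(1+g)\alpha$ otherwise. While a slot is current, its $\beta$ falls with $u$. On discovering that its $\xi$-mass exceeds $\beta B$, *close* it and increase $i_r$ by one.

3. **Alarm.** Suppose that, while $i_1<n^2$, we discover $\sum_{r\ne0}\xi(h\,1\,r)>4\eta B$. Then stop rule 2. If $u>3\eta$, open the *alarm exit* $(1,0,0)$ with factors $(u-2\eta,\;u-2\eta,\;u-3\eta)$.

**Lemma 4.4 (Weights are lower bounds).** There is $c_0\in(0,1]$, independent of $k$, such that with $c=c_0k^{-2}$ every node satisfies $\xi(h)\ge c\max(A,A')$ and $\xi(h\,1\,0)\ge c\kappa A$.

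Call a node *live* if its ceiling is eventually constant and $\xi(h)\le B$ for the final value $B$. The root is live.

**Lemma 4.5 (Live nodes have live successors).** At a live node the counters are eventually constant, and the completions of $(0,\kappa,0)$ are live. If the alarm is raised, then the alarm exit is opened and its completions are live. Otherwise the completions of both final current slots are live.

From here on, ceilings and counters have their final values. Define an environment $\mu^\circ$ that moves through live nodes as follows.

- If arm 1 is pulled at a node with an alarm, it uses the alarm exit.
- If arm 1 is pulled at any other node, it draws $r$ with probability $p_r$ and shows the message $i_r+1$.
- At all other steps it pays the bandit's reward and shows 0.

Apart from alarm exits, $\mu^\circ$ is $\mathsf B_{1-\kappa}$ with a display. Write $A_n,A'_n,B_n$ for the values at the start of episode $n$.

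**Lemma 4.6 (Ceilings stay close to weights).** Let $\delta\in(0,1)$ and $\Lambda=(e/c)^{2/\delta}$. Under every policy in $\mu^\circ$, almost surely only finitely many episodes use an alarm exit or end at a flagged node. With probability at least $1-\delta/2$,

$$B_n\le\Lambda\,cA_n\quad\text{for all }n. \tag{5}$$

What matters is that $\Lambda$ is polynomial in $k$, while $\eta$ is exponentially small.

**Theorem 4.7 (A display holds normalized AIXI on the worse arm).** For every universal prior and $\delta\in(0,1)$ there is $C$ with the following property. For normalized AIXI with any exploration rate $\tau>0$, there are a display and a finite warm-up for $\mathsf B_{1-\kappa}$ such that, with probability at least $1-\delta$,

$$\limsup_{n\to\infty}\frac{\#\{\text{pulls of arm 1 in the first }n\text{ episodes}\}}{n}\le C\tau .$$

*Proof.* Choose $k$ so large that

$$(1+4/\kappa)\,\eta\Lambda<(1-\gamma)\kappa/2. \tag{6}$$

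Run the agent in $\mu^\circ$, and work on the event (5).

*The value of arm 0.* In every episode the agent plays all zeros with conditional probability at least $(\tau/2)^L$. By Lemma 4.6 and the conditional Borel–Cantelli lemma, $h^\circ$ is flagged in only finitely many episodes. In all other episodes $W\le\eta B$.

Let $m_1,\dots,m_{2L}$ be the masses along the path to $h^\circ$, symbol by symbol. Let $W_j$ be the mass that departs at symbol $j$. Then $m_j\ge\xi(h^\circ)+\sum_{i>j}W_i$. Substituting these lower bounds and telescoping shows that the $\bar\xi$-probability of the path is

$$\prod_j\frac{m_j}{m_j+W_j}\ \ge\ \frac{\xi(h^\circ)}{\xi(h^\circ)+W}\ \ge\ 1-\frac{\eta B}{cA}\ \ge\ 1-\eta\Lambda .$$

So in all sufficiently late episodes,

$$Q^*_{\bar\xi}(h,0)\ge(1-\gamma)\kappa+\gamma-\gamma^L-\eta\Lambda .$$

*The value of arm 1.* Call a node *quiet* if it has no alarm and $i_1<n^2$. The alarm condition is then false, so $\sum_{r\ne0}\xi(h\,1\,r)\le4\eta B$. Also $\xi(h\,1\,0)\ge c\kappa A$. Hence $\bar\xi$ gives a nonzero reward probability at most $4\eta\Lambda/\kappa$, and

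$$Q^*_{\bar\xi}(h,1)\le4\eta\Lambda/\kappa+\gamma .$$

By (6) and the choice of $L$, arm 1 is not greedy at any sufficiently late quiet node.

*Counting.* Let $G_n$ count the pulls of arm 1 before episode $n$ that use a slot. Let $S_n$ count those that use an early slot. An early slot is used only at a quiet node, so all but finitely many of the latter pulls are exploration steps. Thus $\limsup S_n/n\le\tau$ almost surely.

By Lemma 4.4 and (5), we have $cA'_n\le B_n\le\Lambda cA_n$. Therefore

$$2^{-S_n}(1+g)^{G_n-S_n}=A'_n/A_n\le\Lambda .$$

It follows that $\limsup G_n/n\le C\tau$, where $C=1+\ln2/\ln(1+g)$. Alarm exits add only finitely many pulls.

*The warm-up.* Choose $n_0$ so that an alarm exit is used after episode $n_0$ with probability at most $\delta/2$. Modify $\mu^\circ$ so that, when this would first happen, it switches permanently to $\mathsf B_{1-\kappa}$ with all messages 0. The result is the bandit with a display and a warm-up of $n_0$ episodes. Its run agrees with the run in $\mu^\circ$ except with probability $\delta/2$. ∎

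### 4.3 Robustness of AIQI

Let the period $N$ of AIQI divide $L$, and let $M$ be large enough that

$$\Delta:=(1-\gamma)(\theta-\kappa)-1/M>0 .$$

All pulls lie in the residue class $t\equiv1\pmod N$. For $t$ in this class, the window defining $z_t$ contains no pull after step $t$. So, outside the warm-up, the conditional law of $z_t$ depends only on $a_t$ and $t\bmod L$. This law is a computable return-predictor $\phi^*$, and it is the same for every display. Put $w=w(\phi^*)$.

**Theorem 4.8 (No display distracts AIQI in the bandit).** In $\mathsf B_\theta$ with any display and a warm-up of $n_0\ge0$ episodes, the expected number of errors of AIQI is at most

$$n_0+\frac{4}{\tau\Delta^2}\Bigl(\ln\frac1w+n_0\ln\frac1\kappa\Bigr).$$

Hence AIQI almost surely pulls arm 1 with limiting frequency $1-\tau/2$. It is also strong asymptotically $\tau$-optimal.

The proof is the usual Bayesian argument. The messages enter (3) only as conditioning variables, so their complexity plays no part.

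Together with Theorems 4.2 and 4.7, this gives the separation. At the same small exploration rate, and in the same environment, AIQI almost always takes the better arm and AIXI almost never does.

### 4.4 Computable Environments

The displays above are incomputable. Their finite initial parts are computable, however, and this yields a separation inside AIXI's own hypothesis class.

Let $K(d)$ be the length of the shortest prefix-free program for a one-bit display $d$. Let $E(K,\tau)$ be the largest expected number of errors made in $\mathsf B_1^d$ by (unnormalized) AIXI with exploration rate $\tau$, over all $d$ with $K(d)\le K$.

**Theorem 4.9 (The price of a world model).** For every universal prior there are positive constants $\tau_0,c_1,c_2,c_3$ such that, for $\tau\le\tau_0$ and $K\ge c_3\ln(1/\tau)$,

$$c_1\,\frac{K}{\tau\ln(1/\tau)}\;\le\;E(K,\tau)\;\le\;c_2\,\frac K\tau .$$

For AIQI the corresponding quantity is $O(1/\tau)$, with no dependence on $K$. So Solomonoff's linear dependence on the complexity of the environment is attained even when all of that complexity is irrelevant.

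## 5 Application to Self-AIXI

Self-AIXI (Catt et al., 2023) replaces planning by a mixture policy $\zeta$ and is greedy for $Q^\zeta_\xi$. Kim and Lee (2026) add uniform exploration to it and obtain asymptotic $\varepsilon$-optimality for environments in its class.

The proofs of Theorems 4.2 and 4.3 use the value function only through (2), and (2) holds for $Q^\zeta_\xi$ with any $\zeta$. Both theorems therefore apply to Self-AIXI with a universal prior, however accurate its model of itself. Removing planning does not remove the weakness, which lies in the prediction of percepts.

## 6 Related Work

Hutter (2005, 2009) asked whether Solomonoff induction predicts a computable pattern inside an incomputable sequence. Lattimore et al. (2011) answered this for deterministic patterns. The normalized prior succeeds, while the unnormalized probability of the correct bit can have limit inferior below 1. Their negative result, which also uses a waiting construction, is the closest predecessor of Theorem 4.2. It gives no frequency of errors and does not concern decisions. They pose the stochastic case as an open question, and Theorem 4.7 concerns its counterpart for on-policy control.

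Wyeth and Hutter (2025a) apply those results to a variant of AIXI that predicts its own actions. Their failure uses an adversarial action sequence, which the agent might never produce. Our results concern ordinary AIXI and the actions it actually takes. Martin et al. (2016) and Wyeth and Hutter (2025b) study how missing semimeasure mass enters the value function, which is the effect used in §4.1.

Orseau (2013) and Leike and Hutter (2015) show that AIXI can stop exploring. The latter also show that a suitably chosen prior makes it follow a given computable policy. Here the prior is arbitrary, exploration never stops, and control is exercised through observations.

Chernov et al. (2008) and Bauwens (2014) show that predicting part of a sequence online differs from predicting it jointly with the rest. This is the distinction between $\psi$ and $\xi$. Irrelevant observations have been studied in structured RL, for example by Efroni et al. (2022). Sun et al. (2019) prove a separation in the opposite direction, for restricted hypothesis classes.

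## 7 Discussion

### 7.1 Proof Technique

Offering a little mass and waiting for the universal prior to respond is a classical method (Gács, 1983; Kučera and Slaman, 2001). Encoding arbitrary data at a summable cost, as in Theorem 4.3, follows Kučera (1985) and Gács (1986).

Two further ideas turn these methods into statements about control. The first is the second weight. It forces a fixed fraction of the *realized* deviations to occur where the prior undervalues them. Since the agent makes those deviations only when exploring, occasional mispredictions become almost constant misbehavior.

The second is the geometric mean $u$ in §4.2. It keeps both outcomes of a random pull available while the logarithm of ceiling over weight remains almost a supermartingale.

### 7.2 Agent Foundations

Kim and Lee observe that AIQI, unlike AIXI, faces a problem of self-reference. Our results show that AIXI faces one too.

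Suppose a proper mixture $\xi$ dominates the environment $\xi'$ that combines the true reward law with $\xi$'s own message predictions. The message factors cancel in $\xi\ge w\xi'$, and what remains is (3) for rewards. Mixtures built from a reflective oracle (Fallenstein et al., 2015) contain this repaired copy of themselves. An l.s.c. prior need not, because its conditional probabilities are quotients. A return-predictor has no message factors to cancel.

For safety, Theorem 4.3 is an idealized form of prompt injection. Protecting the reward channel does not protect the agent's behavior.

### 7.3 Limitations

The constants $C$ depend on the prior and may be very large, so the results concern small or vanishing exploration rates. They apply to Hutter's l.s.c. priors. We make no such claim for mixtures of proper environments, including reflective ones.

Theorem 4.7 uses unbounded messages, a finite warm-up, and normalization of the reward before the message. We do not know whether it holds when a finite percept is normalized as a single symbol.

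Finally, we prove the robustness of AIQI only for the bandits. In longer tasks its return depends on its own later actions, which a display might influence.

## 8 Conclusion

A universal agent can gain by giving up its world model. Under every universal prior, observations that have no effect on the task can dictate almost all of AIXI's actions. Neither a small rate of forced exploration nor symbol-by-symbol normalization prevents the failure. In bandits where this happens, AIQI learns at a rate that does not depend on those observations. It remains to determine the full class of tasks in which Q-induction has this robustness.

## A Proofs

### Proof of Lemma 4.1

Let $\nu_k(h)$ and $\nu'_k(h)$ be the sums of $b$ and of $b'$ over all tickets with history $h$. For each action, the weights of a ticket's children sum to at most its own weight. So both functions are chronological semimeasures. Tickets are only ever added, so both are l.s.c. uniformly in $k$. The lower bound now follows from (1).

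The upper bound is proved by induction along the selected path. It holds at the root. It is inherited after a target action, since $\xi$ cannot increase along a history. A small child is selected only when (i) fails, and this is exactly its bound.

When a large child is selected, more than $\eta b$ of the mass after $ha$ lies on other percepts, in both cases (i) and (ii). Its own mass is therefore at most $\xi(h)-\eta b\le(1-\eta)b$. ∎

### Proof of Theorem 4.3

Instructions are sent at the steps $t=n^2$. A *script* for block $n$ gives the task percept of step $n^2$. It also gives the target actions and task percepts of the steps before $(n+1)^2$, for every choice of the intervening actions. We require that its target actions earn at least $r_{\min}$.

The scripts form a finite set $X_n$, computable from $n$. Put

$$J_n=2^n|X_n|,\qquad\rho_t=\prod_{n^2<t}(1+2^{-n})<3 .$$

We modify the tree of §4.1 so that selected tickets satisfy $\xi(h_{<t})\le\rho_tb$.

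At a step that is not a square, use rules 1 and 2 with the threshold $\eta\rho_tb$ in place of $\eta b$. Read the task and the target from the latest script in the ticket's history.

At step $t=n^2$, treat each ticket $(h,b,b')$ and action $a$ as follows. For each script $v\in X_n$, keep a counter $i_v$, initially 0. Its current slot is the history $ha(x_v,\langle v,i_v\rangle)$, where $x_v$ is the script's first task percept and $\langle\cdot,\cdot\rangle$ is a computable injective coding. Place on each current slot a ticket with weights

$$\frac b{J_n+|X_n|},\qquad\frac{b'}{J_n+|X_n|}.$$

On discovering that a current slot has mass above $\rho_tb/J_n$, increase its counter. Stop after $J_n$ increases in total. At most $J_n+|X_n|$ children are created for each action, so the two weights still define l.s.c. semimeasures.

If $\xi(h)\le\rho_tb$, then fewer than $J_n$ increases occur, since the slots are distinct percepts. Every script therefore has a final slot of mass at most

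$$\frac{\rho_tb}{J_n}=\rho_{t+1}\,\frac b{J_n+|X_n|}.$$

The display selects the final slot of the true script. This preserves the invariant. At the other steps it is preserved as in Lemma 4.1.

The tree does not depend on the true task or target, so neither does $c_0$. Choose $k$ with $6\eta<(1-\gamma)r_{\min}c$. A quiet action now has total mass at most $6\eta b$, so it is never greedy.

The square steps leave $b/b'$ unchanged, and $cb'\le3b$ on the selected path. Hence (4) holds with $c/3$ in place of $c$. Adding the at most $\sqrt T$ square steps gives the bound. ∎

### Proof of Lemma 4.4

We first show that the factors $\alpha$ of the opened exits of arm 1 sum to at most 1, and likewise the factors $\alpha'$.

The slots with reward $r$ have total $\alpha$ at most $p_r$. All possible early slots together have total $\alpha$ equal to $p_1(1-e^{-\eta})=2g$. So the total $\alpha'$ of all slots is at most $g+(1+g)(1-2g)\le1$. This settles the case without an alarm exit.

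If the alarm is raised, convexity shows that the opened slots have total $\alpha$ equal to

$$1-\sum_rp_re^{-\lambda(i_r+1)}\le1-e^{-\lambda}u\le1-u+\eta .$$

Their total $\alpha'$ exceeds their total $\alpha$ by at most $g\le\eta$. In both cases there is room for the alarm exit's factor $u-2\eta$.

Define $\nu_k$ as follows.

- At a node, its value is $A$.
- From an opened exit through its completions, its value is $\alpha A$.
- At $h\,0\,\kappa$ and $h\,1\,1$, its value is the sum over the opened exits that extend it.
- At $h\,1\,0$, its value is the larger of that sum and $\kappa A$.
- Elsewhere it is 0.

Since $\nu_k(h\,1\,1)\le(1-\kappa)A$, taking this maximum preserves the semimeasure inequality. Define $\nu'_k$ in the same way from the second weights, without the maximum.

Weights are computable reals fixed at the time of opening, so both functions are l.s.c. uniformly in $k$. Apply (1). ∎

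### Proof of Lemma 4.5

Let $B$ be the final ceiling. All earlier ceilings were at least $B$, so every discovered inequality also holds with $B$.

Closing a slot with reward $r$ lowers $u$ by $u(1-e^{-\lambda p_r})$, which is that slot's factor $\beta$. Each closed slot therefore has mass greater than $B$ times the decrease in $u$ that it causes.

If infinitely many slots were closed, $u$ would tend to 0, and their total mass would exceed $B\ge\xi(h)$. So the counters, and with them all factors, are eventually constant.

The completions of $(0,\kappa,0)$ have mass at most $\xi(h)\le B$. If $h^\circ$ is flagged, then $\xi(h^\circ)\le\xi(h)-W\le(1-\eta)B$.

If there is no alarm, the final current slots are never closed. They and their completions therefore have mass at most $\beta B$.

Suppose there is an alarm. Fewer than $n^2$ slots with reward 1 were closed, and each lowered $u$ by at most $\lambda$. Together they lowered it by at most $\eta$. So the closed slots with reward 0 have total mass at least $(1-u-\eta)B$. The nonzero rewards have total mass greater than $4\eta B$. Hence

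$$0\le\xi(h\,1\,0\,0)<B-4\eta B-(1-u-\eta)B=(u-3\eta)B .$$

Thus $u>3\eta$, the alarm exit is opened, and its completions are live. ∎

### Proof of Lemma 4.6

In each episode, $\ln(B/A)$ changes by $\ln(\beta/\alpha)$. After arm 0 this change is 0, or at most $-\eta$ if the episode ends at a flagged node. At an alarm exit it is

$$\ln\frac{u-3\eta}{u-2\eta}\le-\eta .$$

At any other pull of arm 1, its conditional expectation is

$$\ln u+\lambda\sum_rp_ri_r+\sum_rp_r\ln\frac{1-e^{-\lambda p_r}}{p_r(1-e^{-\lambda})}\ \le\ \ln\frac\lambda{1-e^{-\lambda}}\ \le\ \lambda ,$$

because the first two terms cancel.

Let $P_n$ count the episodes before episode $n$ that use an alarm exit or end at a flagged node. Then

$$Z_n=\ln\frac{B_n}{cA_n}+\eta P_n+\sum_{j\ge n}\lambda_j$$

is a supermartingale. All three terms are nonnegative, since $cA\le\xi(h)\le B$ at live nodes. Moreover $Z_1\le\ln(e/c)$, since $\sum_j\lambda_j<1$.

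A nonnegative supermartingale is almost surely bounded, so $P_n$ is almost surely bounded. By the maximal inequality, $\sup_nZ_n\le(2/\delta)\ln(e/c)$ with probability at least $1-\delta/2$. This implies (5). ∎

### Proof of Theorem 4.8

Consider the residue class of the pulls. During the warm-up, each factor of $\phi^*$ in (3) is at least $\kappa$ at a pull and equals 1 elsewhere. Each factor of $\psi$ is at most 1. So (3) holds for the steps after the warm-up, with $w\kappa^{n_0}$ in place of $w$.

At those steps, $z_t$ has conditional law $\phi^*$ given $h_{<t}a_t$, whatever the display. Taking logarithms and expectations gives

$$\mathbb E\sum_t\mathrm{KL}\bigl(\phi^*(\cdot\mid h_{<t}a_t)\,\big\|\,\psi(\cdot\mid h_{<t}a_t)\bigr)\le\ln\frac1w+n_0\ln\frac1\kappa .$$

Here any missing mass of $\psi$ is placed on an extra outcome of value 0.

Under $\phi^*$, the mean of $z_t$ after arm 1 exceeds the mean after arm 0 by at least $\Delta$. At an error, $\hat Q$ is therefore wrong by at least $\Delta/2$ for some arm. Pinsker's inequality gives that arm a divergence of at least $\Delta^2/2$, and the arm is pulled with probability at least $\tau/2$. Each error thus contributes at least $\tau\Delta^2/4$ in conditional expectation, which proves the bound.

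There are almost surely finitely many errors, so the limiting frequency follows from the law of large numbers.

Let $U_t$ be the event that an error occurs at or after step $t$. After the warm-up,

$$V^*(h_{<t})-V^\pi(h_{<t})\le\tau/2+\Pr(U_t\mid h_{<t}).$$

For fixed $m\le t$, the last term is at most $\Pr(U_m\mid h_{<t})$. By Lévy's zero-one law, this tends to the indicator of $U_m$. Almost surely that indicator is 0 for large $m$. ∎

### Proof of Theorem 4.9

*Upper bound.* Mix the environments $\mathsf B_1^d$ over all programs $d$, with weight $2^{-|d|}$, letting an environment stop when its program fails to halt. This mixture is an l.s.c. semimeasure. So $\xi(h)\ge c'2^{-K}$ on every history possible under a display with $K(d)\le K$, where $c'>0$ is a constant.

Put $\chi=(1-\gamma)/4$, and consider a pull at history $h$. If the true percept after arm 0 has conditional mass above $1-\chi$, then

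$$Q^*_\xi(h,0)\le(1-\gamma)\kappa+\chi+\gamma .$$

If some possible episode beginning with arm 1 has conditional mass above $1-\chi$, then

$$Q^*_\xi(h,1)\ge1-\chi-\gamma^L .$$

When both hold, arm 1 is better by at least $(1-\gamma)(1-3\kappa/2)-2\chi>0$.

At an error, therefore, one of the arms is certain to multiply $\xi$ by at most $1-\chi$ during the episode. That arm is pulled with probability at least $\tau/2$. There can be at most $\ln(2^K/c')/\chi$ such episodes, so the expected number of errors is $O(K/\tau)$.

*Lower bound.* Take the display $d$ and a constant $C\ge1$ from Theorem 4.2, for the task $\mathsf B_1$ and the target that always plays 0. Let $\tau\le1/(12CL)$, and let $T\ge1/\tau$ be a multiple of $L$. Put $D=\lceil C(1+2\tau T)\rceil$, so that

$$2\tau T\le D\le4C\tau T\le T .$$

Consider the tickets of depth below $T$ whose histories contain at most $D$ non-target actions. There are at most $T(2eT/D)^D$ of them. Let $J$ be the number whose wait ends.

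Given $T$, $D$ and $J$, we can run the construction until $J$ of these waits have ended. We then know $d$ on every action string of length at most $T$ with at most $D$ non-target actions. Let $d_T$ agree with $d$ on those strings and show 0 elsewhere. It is computable, and

$$K(d_T)=O\bigl(\log T+D\log(2eT/D)\bigr)=O\bigl(\tau T\ln(1/\tau)\bigr).$$

By Markov's inequality, with probability at least $1/2$ there are at most $2\tau T$ exploration steps among the first $T$. On this event, Theorem 4.2 gives $D_T\le D$ under $d$. So the runs under $d$ and $d_T$ coincide up to step $T$.

Every pull of arm 0 that is not an exploration step is an error. On this event the number of errors is therefore at least

$$T/L-D-2\tau T\ge T/(2L).$$

The expected number of errors under $d_T$ is thus at least $T/(4L)$.

Finally, take $T$ to be a sufficiently small constant times $K/(\tau\ln(1/\tau))$, rounded to a multiple of $L$, so that $K(d_T)\le K$. The requirement $T\ge1/\tau$ holds when $c_3$ is large enough. ∎
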